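\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{hypo}[theorem]{Hypothesis}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Finite-sample consistency of the maximum likelihood estimate for non-homogeneous Markov-switching models with nonparametric switching rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a non-homogeneous Markov-switching model, the transitions of a hidden regime depend on past observations. Ailliot and P\`ene proved that the maximum likelihood estimator (MLE) is consistent for compact, continuously parametrized families of ergodic models whose transition probabilities stay away from zero. We prove a finite-sample inequality which needs no positivity, ergodicity or continuity, and which allows infinite-dimensional parameters. The rate is given by the bracketing entropy of the one-step transition densities, as if the regimes were observed. For Gaussian autoregressions whose switching probabilities are unknown monotone functions of a lagged observation, the MLE attains the minimax rate $n^{-1/3}$ with no logarithmic loss. This class contains the logistic and threshold models fitted to the Canadian lynx data.
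\end{abstract}

\section*{Introduction}

Many time series alternate between a few types of dynamics. Two classical descriptions of this behavior are the Markov-Switching AutoRegressive (MS-AR) models of Hamilton \cite{Ham}, where a hidden Markov chain selects the dynamics, and the Threshold AutoRegressive (TAR) models of Tong \cite{Tong}, where a past observation selects it. Non-Homogeneous Markov-Switching AutoRegressive (NHMS-AR) models combine the two mechanisms. This paper studies how fast they can be learned by maximum likelihood when little is known about the switching mechanism.

The hidden regime $X_k$ and the observation $Y_k$ take values in standard Borel spaces $E$ and $K$, with $\sigma$-finite measures $\mathfrak m_E$ and $\mathfrak m_K$. We fix an order $s\ge1$ and write $\mu_0:=\mathfrak m_E\otimes\mathfrak m_K$, $Y_j^k:=(Y_j,\dots,Y_k)$ and $\bar Y_k:=Y_{k-s+1}^k$.

\begin{hypo}\label{hyp1}
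The parameter $\theta$ ranges over an arbitrary set $\Theta$. Under $\theta$, given the past, $(X_k,Y_k)$ has a density $q_\theta(\cdot|X_{k-1},\bar Y_{k-1})$ with respect to $\mu_0$.
\end{hypo}

The NHMS-AR models of \cite{AP} are those for which
\begin{equation}\label{product}
q_\theta(x',y|x,\bar y)=p_{1,\theta}(x'|x,\bar y)\,p_{2,\theta}(y|x',\bar y).
\end{equation}
\begin{itemize}
\item MS-AR models arise when $p_{1,\theta}$ ignores $\bar y$, and Hidden Markov Models (HMMs) when $p_{2,\theta}$ ignores it too.
\item TAR models arise when $p_{1,\theta}(x'|x,\cdot)$ is the indicator of a set depending on $x'$. Then $p_{1,\theta}$ has zeros and is discontinuous in the threshold.
\end{itemize}

Ailliot and P\`ene \cite{AP} proved the consistency of the Maximum Likelihood Estimator (MLE) when $p_{1,\theta}$ is bounded away from zero, by extending the method of \cite{DMR}. Pouzo, Psaradakis and Sola \cite{PPS} let the lower bound depend on the observations, and Li and Liu \cite{LL} required it only after several steps. These two papers also obtain local asymptotic normality and asymptotic normality, respectively. All these results are asymptotic. They concern ergodic data and compact finite-dimensional families, and they rest on the forgetting of the filter. For HMMs, consistency without forgetting is proved in \cite{DMOH}, with no rate.

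Finite-sample bounds are known for homogeneous HMMs. The closest to ours is the oracle inequality of Leh\'ericy \cite{Leh} for nonparametric emission densities. It assumes that the data mix and forget exponentially fast, it bounds the fitted transitions from below, and it loses logarithmic factors. The inequalities of \cite{ALR} allow non-stationary data, and apply to HMMs under assumptions similar to those of \cite{Leh}. Gaussian HMMs observed along independent trajectories are treated in \cite{PLRH}. Nonparametric switching probabilities are used in applications (see e.g.\ \cite{AAK}), and rates for them are discussed heuristically in \cite{Hir}. We know of no proof of a convergence rate for the MLE in such models.

Section \ref{sec:general} states a general finite-sample inequality and compares it with the theorem of \cite{AP}. Section \ref{sec:gauss} deduces rates for the parameters of Gaussian models, and shows that the rate is optimal for monotone switching rules. Section \ref{sec:exo} deals with exogenous covariates. The longer proofs are in the appendices.

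\section{A general finite-sample result for the MLE of NHMS-AR models}\label{sec:general}

For a transition density $q$, a probability $\nu$ on $E$ and $\bar y_0\in K^s$, let $P^m_{q,\nu,\bar y_0}$ be the law of $Y_1^m$ when $X_0\sim\nu$ and $\bar Y_0=\bar y_0$. Its density is
$$p_{q,\nu}(y_1^m|\bar y_0):=\int\prod_{k=1}^mq(x_k,y_k|x_{k-1},\bar y_{k-1})\,d\nu(x_0)\,d\mathfrak m_E^{\otimes m}(x_1^m).$$
We write $\theta$ for $q_\theta$ in subscripts. Fix a probability $\nu_0$ on $E$, for instance a Dirac mass. The MLE $\hat\theta_n$ maximizes
$$\ell_n(\theta):=\log p_{\theta,\nu_0}(Y_1^n|\bar Y_0).$$

The law $\PP^*$ of the observations need not come from the model. We only ask that $Y_1^n$ has a density $p^*(\cdot|\bar Y_0)$ given $\bar Y_0$, and we set $\ell_n^*:=\log p^*(Y_1^n|\bar Y_0)$. Let $\F_k:=\sigma(Y_{-s+1}^k)$, and let $P^*_{k,m}$ be the law of $Y_{k+1}^{k+m}$ given $\F_k$. With $h^2(P,Q):=1-\int\sqrt{dP\,dQ}$ the squared Hellinger distance, we measure the error of $\theta$ by
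$$D_{k,m}(\theta):=\inf_\nu h^2\big(P^*_{k,m},P^m_{\theta,\nu,\bar Y_k}\big).$$
This is small when $\theta$, with a suitable law for the current regime, reproduces the true joint law of the next $m$ observations. Corollary \ref{coro} and Section \ref{sec:gauss} convert it into errors on stationary laws and on parameters.

To measure the size of the model, fix a measurable weight $V:K^s\to[0,\infty)$. A \emph{$\delta$-bracket} is a pair of measurable functions $0\le l\le u$ such that
$$\int\big(\sqrt u-\sqrt l\,\big)^2(x',y|x,\bar y)\,d\mu_0(x',y)\le\delta^2V(\bar y)\qquad\text{for all }(x,\bar y).$$
Let $H(\delta)$ be the logarithm of the least number of $\delta$-brackets needed for each $q_\theta$ to satisfy $l\le q_\theta\le u$ for one of them. This quantity involves a single step of the complete chain, and not the filter.

\begin{theorem}\label{main}
Assume Hypothesis \ref{hyp1}. Let $1\le m\le n$, $L\ge1$, $t>0$, and let $\eps\in(0,1]$ satisfy
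\begin{equation}\label{entropy}
\int_{\eps^2/4}^{\eps}\sqrt{H(\delta)}\,d\delta\le\sqrt n\,\eps^2 .
\end{equation}
Outside an event of $\PP^*$-probability at most $3e^{-t}$, if
\begin{equation}\label{stab}
\sum_{k=0}^{n-1}V(\bar Y_k)\le Ln,
\end{equation}
then, simultaneously for all $\theta\in\Theta$,
\begin{equation}\label{basic}
\frac1{100\,m}\sum_{k=0}^{n-m}D_{k,m}(\theta)\le\ell_n^*-\ell_n(\theta)+50Ln\eps^2+3t .
\end{equation}
\end{theorem}

Appendix \ref{appA} contains the proof. Suppose now that the data are generated by some $\theta^*\in\Theta$, from any initial law. Then
\begin{equation}\label{mle}
\ell_n(\hat\theta_n)\ge\ell_n^*-\eta\qquad\text{for all }n
\end{equation}
in each of the following cases, because $\ell_n(\theta^*)$ already satisfies this inequality:
\begin{itemize}
\item $E$ is finite, $\nu_0$ is uniform and $\eta=\log|E|$;
\item \eqref{product} holds with $0<p_{1,-}\le p_{1,\theta^*}\le p_{1,+}$, $\nu_0$ is arbitrary and $\eta=\log(p_{1,+}/p_{1,-})$.
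\end{itemize}
Approximate maximizers are covered by increasing $\eta$. When $\theta$ has an invariant law $\bar\nu_\theta$, we write $\bar\PP_\theta$ for the law of the stationary chain. We also write $\rho_\theta(j)$ for the largest total variation distance between $\bar\nu_\theta$ and the law of $(X_j,\bar Y_j)$, over starting points $(x,\bar y)$ with $V(\bar y)\le4L$.

\begin{corollary}\label{coro}
Assume that the data are generated by $\theta^*$ and that \eqref{mle} holds. Under the conditions of Theorem \ref{main}, outside its exceptional event, \eqref{stab} implies
\begin{equation}\label{rate}
\frac1n\sum_{k=0}^{n-m}D_{k,m}(\hat\theta_n)\le B:=100\,m\Big(50L\eps^2+\frac{3t+\eta}n\Big).
\end{equation}
If also $m=i+j\le n/2$, and $\hat\theta_n$ and $\theta^*$ have invariant laws, then
$$\big\|\bar\PP_{\hat\theta_n}(Y_1^i\in\cdot)-\bar\PP_{\theta^*}(Y_1^i\in\cdot)\big\|_{TV}\le\sqrt{8B}+\rho_{\hat\theta_n}(j)+\rho_{\theta^*}(j).$$
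If $H(\delta)<\infty$ for all $\delta>0$, then for every $m$ the left side of \eqref{rate} tends to $0$ almost surely on $\{\limsup_n n^{-1}\sum_{k<n}V(\bar Y_k)<\infty\}$.
\end{corollary}

\begin{proof}
The first claim is immediate. If $m\le n/2$ and \eqref{stab} holds, then
\begin{equation}\label{count}
\text{at least $n/4$ indices $k\in\{0,\dots,n-m\}$ satisfy }V(\bar Y_k)\le4L .
\end{equation}
One of them has $D_{k,m}(\hat\theta_n)\le4B$. Moreover $P^*_{k,m}=P^m_{\theta^*,\nu^*,\bar Y_k}$, where $\nu^*$ is the law of $X_k$ given $\F_k$. The second claim follows by keeping the last $i$ coordinates and using $\|\cdot\|_{TV}\le\sqrt2\,h$. For the last claim, each fixed $\eps$ satisfies \eqref{entropy} for large $n$. Take $t=2\log n$, apply the Borel--Cantelli lemma, and let $L$ and $1/\eps$ range over the positive integers.
\end{proof}

These results differ from \cite[Theorem 2]{AP} in four respects. First, they hold for each $n$ and give a rate. Up to constants, \eqref{entropy} is the condition which governs the MLE for independent, fully observed data \cite{BM,WS}. Second, the transition densities may vanish or be unbounded, and $E$ need not be compact. Third, \eqref{basic} and \eqref{rate} require no invariant law, even for $\theta^*$. The only dynamical condition is \eqref{stab}. It can be checked on the sample, and it is void when $V=1$. Fourth, $\Theta$ may be infinite-dimensional and $q_\theta$ may be discontinuous in $\theta$. Note that $D_{k,m}$ is a weaker loss than the Kullback--Leibler rate used in \cite{Leh}: it does not control the filter of the fitted model.

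The idea of bounding the complete-data densities from above, and then summing over hidden paths, is used in \cite{LCSJ,PLRH}. With a cover at a single scale it leads to $\eps^2\approx\inf_\delta(\delta+H(\delta)/n)$, that is, to $\eps\approx n^{-1/4}$ when $H(\delta)\approx1/\delta$. To reach $n^{-1/3}$, we use chaining on the complete data, under an auxiliary Markov chain. This gives a second moment bound, which survives the integration over hidden paths.

The hypotheses of \cite{AP} do not imply that $H$ is finite. The next proposition covers the remaining cases, without a rate. Normalize $\mathfrak m_E$ to be a probability, and let $\LL_m(\theta)$ be the likelihood of $Y_1^m$ given $\bar Y_0$ when $X_1\sim\mathfrak m_E$. We call $\theta$ \emph{regular} if the law of $(X_k,\bar Y_k)$ converges in total variation to an invariant law $\bar\nu_\theta$ from $\mathfrak m_E\otimes\mathfrak m_K^{\otimes s}$-almost every starting point.

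\begin{prop}\label{wald}
Assume \eqref{product}, with $p_{1,\theta}\le p_{1,+}$ for all $\theta$ and $p_{1,\theta^*}\ge p_{1,-}>0$. Assume that $\Theta$ is a compact metric space, that each $\LL_m$ is almost surely finite and continuous in $\theta$, that $\bar\PP_{\theta^*}$ is ergodic, and that
$$\bar\E_{\theta^*}\log^+\big(\sup\nolimits_\theta\LL_1(\theta)/\LL_1(\theta^*)\big)<\infty.$$
Then, $\bar\PP_{\theta^*}$-almost surely, every regular limit value $\theta$ of $(\hat\theta_n)_n$ satisfies $\bar\PP^Y_\theta=\bar\PP^Y_{\theta^*}$. The same holds from any initial law if the true chain is aperiodic and positive Harris recurrent.
\end{prop}

This is proved in Appendix \ref{appB}. In \cite{AP} every $\theta$ is regular, and the lower bound on $p_{1,\theta}$ is imposed for every $\theta$. The continuity of the likelihood is also used there. It follows from that of $p_1$ and $p_2$ when $E$ is finite or $\sup_\theta p_{2,\theta}$ is $\mathfrak m_E$-integrable.

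\section{Gaussian NHMS-AR models with an unknown switching rule}\label{sec:gauss}

\subsection{Model}

\begin{hypo}\label{hypG}
Let $E=\{1,\dots,M\}$, $K=\R$ and $2\le r\le s$. The observations satisfy
$$Y_k=\beta_0^{(X_k)}+\sum_{i=1}^s\beta_i^{(X_k)}Y_{k-i}+\sigma^{(X_k)}e_k,$$
with independent standard Gaussian innovations $e_k$, and
$$p_{1,\theta}(x'|x,y_{k-s}^{k-1})=\gamma(x'|x,y_{k-r}).$$
The vector $\psi=(\psi^{(x)})_x$, where $\psi^{(x)}=(\beta^{(x)},\sigma^{(x)})$, belongs to a compact set $\Psi\subset(\R^{s+1}\times(0,\infty))^M$. The switching rule $\gamma$ belongs to a class $\Gamma$ of measurable maps from $\R$ to stochastic matrices. We set $\theta=(\psi,\gamma)$ and $\Theta=\Psi\times\Gamma$, and we take $\nu_0$ uniform.
\end{hypo}

The following conditions concern the true parameter only. Fix $R\ge1$.

\begin{hypo}\label{hypT}
The $\sigma^{*(x)}$ are distinct. There are $\gamma_0>0$ and intervals $I_x\subset[-R,R]$ of positive length such that $\gamma^*(x|x',y)\ge\gamma_0$ for all $x,x'\in E$ and $y\in I_x$.
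\end{hypo}

With $R=4$, both hypotheses hold for the logistic model and for the TAR model reported in \cite{AP} for the lynx data, where $M=r=s=2$. Our loss is
$$d(\theta,\theta^*)^2:=\min_\tau\sum_{x}\Big(|\psi^{(\tau x)}-\psi^{*(x)}|^2+\sum_{x'}\int_{-R}^R\big(\gamma(\tau x'|\tau x,y)-\gamma^*(x'|x,y)\big)^2dy\Big),$$
where $\tau$ runs over the permutations of $E$. It is bounded on $\Theta$. Let $H_\Gamma(\delta)$ be the logarithm of the least number of pairs $0\le\gamma_-\le\gamma_+\le1$ needed to bracket all of $\Gamma$, subject to
$$\sum_{x,x'}\int_\R\big(\sqrt{\gamma_+}-\sqrt{\gamma_-}\big)^2(x'|x,y)\,\frac{dy}{1+y^2}\le\delta^2 .$$
Below, $c$ and $C$ denote positive constants which may change from line to line. They never depend on $n$, $t$, $\delta$ or $\theta$.

\subsection{Properties of the Markov chain}

The brackets of Section \ref{sec:general} must be narrow at every $\bar y$, which is impossible for a family of thresholds. We avoid this difficulty by drawing each switch as soon as the observation that governs it appears.

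Let $\tilde X_k:=(X_k,\Phi_{k+1},\dots,\Phi_{k+r})$ take values in the finite set $\tilde E:=E\times(E^E)^r$. At time $k$, put $X_k:=\Phi_k(X_{k-1})$ and draw $Y_k$ as in Hypothesis \ref{hypG}. Then draw the values $\Phi_{k+r}(x)$, $x\in E$, independently with laws $\gamma(\cdot|x,Y_k)$. The transition density $\tilde q_\theta$ of this \emph{enlarged model} is an indicator free of $\theta$, multiplied by
\begin{equation}\label{enlarged}
p_{2,\theta}(Y_k|X_k,\bar Y_{k-1})\prod_{x\in E}\gamma(\Phi_{k+r}(x)|x,Y_k).
\end{equation}
The argument of $\gamma$ is now a variable of integration. Let $\tilde\ell_n$ be the log-likelihood of the enlarged model with uniform initial law.

\begin{lemma}\label{maps}
In the enlarged model, whatever the law of $\tilde X_0$, the pair $(X_k,Y_k)$ follows the transition of Hypothesis \ref{hypG} at all times $k>r$. Moreover $\ell_n(\theta)\le\tilde\ell_n(\theta)+\log|\tilde E|$.
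\end{lemma}

\begin{proof}
For $k>r$, the map $\Phi_k$ is drawn at time $k-r$ and is not used before time $k$. Given $X_0^{k-1}$ and $Y_{-s+1}^{k-1}$, its value at $X_{k-1}$ therefore has law $\gamma(\cdot|X_{k-1},Y_{k-r})$. The same is true for $1\le k\le r$ if $\Phi_1,\dots,\Phi_r$ are drawn in this way from $Y_{1-r},\dots,Y_0$, independently of $X_0$. So $\ell_n(\theta)$ is a log-likelihood of the enlarged model for a particular initial law. Any law on $\tilde E$ is at most $|\tilde E|$ times the uniform law.
\end{proof}

\begin{prop}\label{entG}
There is $C_0\ge1$ such that, for $V(\bar y)=C_0(1+|\bar y|^2)$, the enlarged model satisfies $H(\delta)\le H_\Gamma(\delta)+C\log(2/\delta)$ for $0<\delta\le1$.
\end{prop}

\begin{proof}
Cover $\Psi$ by $(2/\delta)^C$ sets of diameter at most $\delta$. Let $a:=\delta(1+|\bar y|^2)^{1/2}$. On one such set, the mean and the standard deviation of a given regime stay in a rectangle with sides at most $2a$, on which $\sigma$ lies in a fixed compact subset of $(0,\infty)$. Let $\varphi_-(y)$ and $\varphi_+(y)$ be the minimum and maximum of the Gaussian density over this rectangle. Then
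$$\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2dy\le Ca^2 .$$
For $a\le1$ this follows from the mean value theorem, since the derivatives of the square root of the density with respect to its mean $\mu$ and to $\sigma$ are at most $Ce^{-|y-\mu|}$ in absolute value. For $a>1$ it follows from $\int\varphi_+\le C(1+a)$. Also, $1+y^2\le2(1+\mu^2)(1+(y-\mu)^2)$ gives $\varphi_-(y)\le C(1+|\bar y|^2)/(1+y^2)$.

Define $l$ and $u$ by substituting $(\varphi_-,\gamma_-)$ and $(\varphi_+,\gamma_+)$ in $\tilde q_\theta$. As $\gamma_\pm\le1$, \eqref{enlarged} gives
$$\sqrt u-\sqrt l\le\sqrt{\varphi_+}-\sqrt{\varphi_-}+\sqrt{\varphi_-}\,\sum_{x,x'}\big(\sqrt{\gamma_+}-\sqrt{\gamma_-}\big)(x'|x,y).$$
The integral of the square over $\tilde E\times\R$ is at most $C\delta^2(1+|\bar y|^2)$.
\end{proof}

Condition \eqref{stab} now corresponds to the event $\Omega_n(L):=\{\sum_{k=0}^{n-1}|\bar Y_k|^2\le Ln\}$.

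\begin{remark}\label{contract}
Call $\psi^*$ \emph{contracting} if, for some norm on $\R^s$, the companion matrices of all regimes have norm at most $\rho<1$. It is noted in \cite{AP} that the logistic lynx model has this property. Whatever the switching rule, we then have $\|\bar Y_k\|\le\rho\|\bar Y_{k-1}\|+C(1+|e_k|)$, and hence
$$\sum_{k<n}|\bar Y_k|^2\le C\Big(|\bar Y_0|^2+n+\sum_{k\le n}e_k^2\Big).$$
Since $\PP(\sum_{k\le n}e_k^2>4n)\le e^{-n/2}$, there is $L$, depending only on $\psi^*$, such that $\PP^*(\Omega_n(L)|\bar Y_0)\ge1-e^{-n/2}$ for $n\ge|\bar Y_0|^2$.
\end{remark}

\subsection{Rate of convergence of the MLE}

Let $\tilde P^m_{\theta,\tilde\nu,\bar y}$ denote the laws of the observations in the enlarged model. The next inequality is proved in Appendix \ref{appC}.

\begin{prop}[Identifiability]\label{ident}
Assume Hypotheses \ref{hypG} and \ref{hypT}, and let $R'>0$. For all $\theta\in\Theta$, all $|\bar y|\le R'$ and all laws $\tilde\nu$ on $\tilde E$ and $\nu^*$ on $E$,
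$$h^2\big(P^{s+2}_{\theta^*,\nu^*,\bar y},\tilde P^{s+2}_{\theta,\tilde\nu,\bar y}\big)\ge c\,d(\theta,\theta^*)^2 .$$
The constant $c$ depends only on $M,r,s,\Psi,\psi^*,R,R',\gamma_0$ and the $I_x$.
\end{prop}

\begin{theorem}\label{thmG}
Assume Hypotheses \ref{hypG} and \ref{hypT}, with data generated by $\theta^*\in\Theta$ from any initial law. Let $n\ge2(s+2)$, and let $\eps_n\in[\sqrt{(\log n)/n},1]$ satisfy \eqref{entropy} with $H_\Gamma$ in place of $H$. For $L,t>0$, outside an event of probability at most $3e^{-t}$, every $\hat\theta_n$ with $\ell_n(\hat\theta_n)\ge\sup_\Theta\ell_n-1$ satisfies
$$d(\hat\theta_n,\theta^*)^2\le C\big(\eps_n^2+t/n\big)\qquad\text{on }\Omega_n(L).$$
The constant $C$ depends only on $M,r,s,\Psi,\psi^*,R,L,\gamma_0$ and the $I_x$. If $\psi^*$ is contracting, then $d(\hat\theta_n,\theta^*)=O(\eps_n)$ almost surely.
\end{theorem}

\begin{proof}
Put $\eps=a\eps_n$ with $a\ge1$. If $\eps>1$ there is nothing to prove, as $d$ is bounded. Since $H_\Gamma$ is nonincreasing, $\sqrt{H_\Gamma(\eps_n)}\le\frac43\sqrt n\,\eps_n$. Proposition \ref{entG} then gives
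$$\int_{\eps^2/4}^\eps\sqrt{H(\delta)}\,d\delta\le\tfrac43a\sqrt n\,\eps_n^2+Ca\eps_n\sqrt{\log n}\le\big(\tfrac43+C\big)a\sqrt n\,\eps_n^2.$$
So \eqref{entropy} holds for the enlarged model when $a=\frac43+C$. Apply Theorem \ref{main} to this model, with $m=s+2$ and $C_0(1+L)$ in place of $L$. By Lemma \ref{maps}, $\ell_n^*-\tilde\ell_n(\hat\theta_n)\le1+\log(M|\tilde E|)$. By \eqref{count} and Proposition \ref{ident}, the left side of \eqref{basic} is at least $cn\,d(\hat\theta_n,\theta^*)^2$. This proves the bound. The last claim follows from Remark \ref{contract} and the Borel--Cantelli lemma, with $t=2\log n$.
\end{proof}

\begin{corollary}\label{examples}
Let $M=2$ and $f_x:=\gamma(x|x,\cdot)$. For large $n$, Theorem \ref{thmG} applies with the following rates.
\begin{enumerate}
\item If the $f_x$ are arbitrary monotone functions from $\R$ to $[0,1]$, then $\eps_n=Cn^{-1/3}$.
\item If $\sqrt{\gamma(x'|x,y)}=g_{x,x'}(\arctan y)$, with $g_{x,x'}$ in a fixed H\"older ball of order $\alpha>1/2$, then $\eps_n=Cn^{-\alpha/(2\alpha+1)}$.
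\item Suppose that $f_x=a_x+b_xG_x$, with $a_x,b_x\ge0$ and $a_x+b_x\le1$. Suppose that each $G_x$ is the indicator of a half-line or has the form $(1+e^{\lambda_0+\lambda_1y})^{-1}$, with $\lambda\in\R^2$ unrestricted. Then $\eps_n=C\sqrt{(\log n)/n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Monotone functions with values in $[0,1]$ have bracketing entropy at most $C/\delta$ in $L^2$ of any probability \cite[Theorem 2.7.5]{VW}. A H\"older ball on a bounded interval has entropy at most $C\delta^{-1/\alpha}$ in supremum norm \cite[Theorem 2.7.1]{VW}. Applied to the four functions $\sqrt{\gamma(x'|x,\cdot)}$, these bounds give the first two cases.

In the third case, let $y_1<\dots<y_{N-1}$ be the quantiles of order $i/N$ of the Cauchy law. The direction of monotonicity of $G_x$ and the integers $\lfloor NG_x(y_i)\rfloor$ determine a bracket of size $O(1/N)$ in $L^1$ of this law. For logistic functions, these integers depend only on the position of $\lambda$ relative to at most $N^2$ lines in the plane, so there are $O(N^4)$ possibilities. For indicators there are $O(N)$. Round $a_x$ and $b_x$ to multiples of $1/N$, use $(\sqrt u-\sqrt l)^2\le u-l$, and take $N$ of order $\delta^{-2}$. This gives $H_\Gamma(\delta)\le C\log(2/\delta)$.
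\end{proof}

The third case is the model of \cite[Section 2]{AP} with no floor on the probabilities, with no bound on the slopes, and with the TAR limits included. In the first case the switching rule is estimated with no smoothing parameter, and the rate cannot be improved, as we show in Appendix \ref{appD}.

\begin{prop}[Optimality]\label{lower}
Let $M=2$ and $\bar Y_0=(-1,\dots,-1)$. Fix a contracting $\psi^*\in\Psi$ with $\sigma^{*(1)}\ne\sigma^{*(2)}$. Let $\Theta_0$ be the set of $(\psi^*,\gamma)$ for which $f_1$ and $f_2$ are monotone with values in $[1/4,3/4]$. Let $\hat\theta_n$ be a measurable estimator as in Theorem \ref{thmG}, computed over all monotone rules. Then, with the infimum taken over all estimators,
$$c\,n^{-2/3}\le\inf_{\tilde\theta_n}\sup_{\theta^*\in\Theta_0}\E^*d(\tilde\theta_n,\theta^*)^2\le\sup_{\theta^*\in\Theta_0}\E^*d(\hat\theta_n,\theta^*)^2\le C\,n^{-2/3}.$$
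\end{prop}

\section{Hidden Markov models driven by arbitrary exogenous variables}\label{sec:exo}

Suppose that $E$ is finite and that the regime is driven by strictly exogenous covariates. We condition on their values $z_0,z_1,\dots$ The regime $X_k$ and the output $O_k$ then have transition density
$$q_\theta(x',o|x,z_{k-1})=p_{1,\theta}(x'|x,z_{k-1})\,p_{O,\theta}(o|x').$$
This fits Hypothesis \ref{hyp1} with $s=1$ and $Y_k=(k,O_k)$. We take $\nu_0$ uniform.

\begin{corollary}\label{exo}
Let $\Theta$ be a bounded subset of a Euclidean space. Assume that, for some square integrable function $G$,
$$\big|\sqrt{q_\theta}-\sqrt{q_{\theta'}}\big|(x',o|x,z)\le|\theta-\theta'|\,(1+|z|)\,G(o).$$
Let $n\ge2$, $m\le n$ and $L\ge1$. For every $\theta^*\in\Theta$ and every covariate sequence with $\sum_{k<n}|z_k|^2\le Ln$, with probability at least $1-3e^{-t}$,
$$\frac1n\sum_{k=0}^{n-m}D_{k,m}(\hat\theta_n)\le Cm\,\frac{L\log n+t}n,$$
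where $C$ depends only on $E$, $\Theta$ and $G$.
\end{corollary}

\begin{proof}
For $\theta$ in a $\delta$-net of $\Theta$, the functions $(\sqrt{q_\theta}\pm\delta(1+|z|)G)_+^2$ form $\delta$-brackets for $V(k,o)=C(1+|z_k|^2)$. Hence $H(\delta)\le C\log(2/\delta)$. Apply \eqref{rate} with $\eps=C\sqrt{(\log n)/n}$; the claim is trivial if this exceeds $1$.
\end{proof}

The rainfall model of \cite[Section 3]{AP} satisfies this assumption on compact parameter sets. Indeed, the gradient of $\log p_{1,\theta}$ is $O(1+|z|)$. The square root of a Gamma density with shape in $[\alpha_-,\alpha_+]$ and rate in $[\beta_-,\beta_+]$ is bounded, together with its gradient, by the square integrable function
$$C(1+o+|\log o|)\,(o^{\alpha_--1}+o^{\alpha_+-1})^{1/2}e^{-\beta_-o/2}.$$
In \cite{AP} the covariates form an ergodic Markov chain on a compact set. Here they may be seasonal or have structural breaks. Recovering $\theta^*$ itself would additionally require enough variation in the covariates.

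\section{Conclusions}

The accuracy of the MLE in an NHMS-AR model is controlled by the entropy of the complete-data transition densities, with no need for the filter to forget. This gives finite-sample consistency for vanishing, discontinuous and nonparametric switching rules, and the minimax rate for monotone rules. Some questions remain open. Theorem \ref{thmG} gives the autoregressive coefficients only the rate of the switching rule, and one may hope for $n^{-1/2}$. Proposition \ref{ident} does not cover the delay $r=1$ or regimes with equal variances.

\appendix

\section{Finite-sample inequality: proof of Theorem \ref{main}}\label{appA}

We work conditionally on $\bar Y_0$, and regard the event \eqref{stab} as a subset $A$ of $K^n$. We abbreviate $p_{q,\nu_0}(\cdot|\bar Y_0)$ to $p_q$.

Let $\delta_j:=2^{-j}\eps$, and let $J$ be the least $j\ge0$ with $\delta_j\le\eps^2$. Then $\delta_{J+1}>\eps^2/4$. Since $H$ is nonincreasing, \eqref{entropy} gives
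\begin{equation}\label{sums}
H(\eps)\le2n\eps^2,\qquad\sum_{j=1}^J\delta_j\sqrt{H(\delta_j)}\le2\sqrt n\,\eps^2 .
\end{equation}
For each $j\le J$, fix a minimal family of $\delta_j$-brackets. Assign to each $\theta$ a member $(l_\theta^j,u_\theta^j)$ which contains $q_\theta$. The brackets of level $0$ divide $\Theta$ into at most $e^{H(\eps)}$ nonempty cells.

Fix a cell $U$, with upper function $u$. Put $\kappa(x,\bar y):=\int u(\cdot|x,\bar y)\,d\mu_0$ and $g:=u/\kappa$, which is a transition density. For $\theta\in U$ and each $(x,\bar y)$,
\begin{equation}\label{kappa}
1\le\sqrt\kappa\le1+\eps\sqrt V,\qquad h^2(g,q_\theta)\le\eps^2V .
\end{equation}
The first bound follows from $q_\theta\le u$ and the triangle inequality in $L^2(\mu_0)$. The second follows from
$$\int(\sqrt u-\sqrt{q_\theta})^2=\kappa+1-2\sqrt\kappa\int\sqrt{g\,q_\theta}\ge2\sqrt\kappa\,h^2(g,q_\theta).$$

\subsection{An envelope for the likelihoods of a cell}

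\begin{lemma}\label{envelope}
There is a measurable $\chi\ge0$ on $K^n$ such that $p_\theta^2\le p_g\,\chi$ for all $\theta\in U$, and $\int_A\chi\,d\mathfrak m_K^{\otimes n}\le e^{86Ln\eps^2}$.
\end{lemma}

Chaining with brackets goes back to \cite{Oss}, and to \cite{vdG} for martingales. We need exponential moments of the supremum, so we chain along decreasing upper functions. Each link is then nonpositive, and has a sub-Gaussian upper tail as in \cite{Mau}.

\begin{proof}
Let $\E_g$ be the expectation for the complete chain with transition density $g$ and $X_0\sim\nu_0$. Let $(\mathcal G_k)$ be its filtration. For a function $f(x',y|x,\bar y)$, write $f_k:=f(X_k,Y_k|X_{k-1},\bar Y_{k-1})$ and, if $f$ is bounded,
$$\mathcal M(f):=\sum_{k=1}^n\big(f_k-\E_g[f_k|\mathcal G_{k-1}]\big).$$
For $\theta\in U$ put
$$v_\theta^j:=\min(u_\theta^0,\dots,u_\theta^j),\qquad f_\theta^j:=\sqrt{v_\theta^j/u}-1\in[-1,0],$$
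with $f_\theta^j:=0$ where $u=0$. Note that $f_\theta^0=0$. With the convention $0/0=0$, let
$$\Lambda:=\max_{\theta\in U}\prod_{k=1}^n(v_\theta^J/g)_k,\qquad Z_j:=\max_{\theta\in U}\mathcal M(f_\theta^j-f_\theta^{j-1}).$$
Both maxima involve finitely many functions. The second involves at most $e^{\bar H_j}$, where $\bar H_j:=\sum_{i=1}^jH(\delta_i)$.

\emph{Drift.} We have $\log(v_\theta^J/g)\le\log\kappa+2f_\theta^J$. By the Cauchy--Schwarz inequality and $(\int v_\theta^J)^{1/2}\le1+\delta_J\sqrt V$,
$$\int f_\theta^Jg\,d\mu_0=\kappa^{-1}\int\sqrt{v_\theta^Ju}\,d\mu_0-1\le\kappa^{-1/2}-1+\delta_J\sqrt V .$$
For $a\ge0$ we have $2\log(1+a)-2a/(1+a)\le a^2$, as one sees by differentiating. Taking $a=\sqrt\kappa-1$ gives $\log\kappa+2(\kappa^{-1/2}-1)\le\eps^2V$. On $A$ we have $\sum_{k<n}\sqrt{V(\bar Y_k)}\le Ln$, and therefore
\begin{equation}\label{drift}
\log\Lambda\le3Ln\eps^2+2\sum_{j=1}^JZ_j .
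\end{equation}

\emph{Links.} Let $\xi:=f_\theta^j-f_\theta^{j-1}\le0$. Since $l_\theta^{j-1}\le v_\theta^j\le v_\theta^{j-1}\le u_\theta^{j-1}$ and $\kappa\ge1$, we have $\int\xi^2g\,d\mu_0\le\delta_{j-1}^2V$. The inequality $e^z\le1+z+z^2/2$, valid for $z\le0$, gives for $\lambda>0$
$$\E_g\big[e^{\lambda(\xi_k-\E_g[\xi_k|\mathcal G_{k-1}])}\big|\mathcal G_{k-1}\big]\le e^{\lambda^2\delta_{j-1}^2V(\bar Y_{k-1})/2}.$$
Thus $\exp\big(\lambda\mathcal M(\xi)-\frac12\lambda^2\delta_{j-1}^2\sum_{k<n}V(\bar Y_k)\big)$ has expectation at most $1$. Summing over the possible $\xi$,
$$\E_g[\ind_Ae^{\lambda Z_j}]\le\exp\big(\bar H_j+\tfrac12\lambda^2\delta_{j-1}^2Ln\big).$$

\emph{Summation.} Take $\lambda_j:=2^{j+2}+\sqrt{\bar H_j}/(\delta_{j-1}\sqrt n)$, so that $\sum_{j\ge1}4/\lambda_j\le1$. By H\"older's inequality,
$$\log\E_g\big[\ind_Ae^{4\sum_jZ_j}\big]\le\sum_{j=1}^J\Big(\frac{4\bar H_j}{\lambda_j}+2\lambda_j\delta_{j-1}^2Ln\Big)\le32Ln\eps^2+6L\sqrt n\sum_{j=1}^J\delta_{j-1}\sqrt{\bar H_j}.$$
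By \eqref{sums}, the last sum is at most $4\sum_{i=1}^J\delta_i\sqrt{H(\delta_i)}\le8\sqrt n\,\eps^2$. The right side is thus at most $80Ln\eps^2$. With \eqref{drift}, we get $\E_g[\ind_A\Lambda^2]\le e^{86Ln\eps^2}$.

Finally, put $\chi(y_1^n):=\int\Lambda^2\prod_kg_k\,d\nu_0\,d\mathfrak m_E^{\otimes n}$, so that $\int_A\chi=\E_g[\ind_A\Lambda^2]$. For $\theta\in U$ we have $\prod_k(q_\theta)_k\le\Lambda\prod_kg_k$. Integrating over $x_0^n$ and using the Cauchy--Schwarz inequality gives $p_\theta^2\le p_g\chi$.
\end{proof}

\subsection{Two bounds under the true law}

Let $\nu_k$ be the filter of the chain $g$, that is, the law of $X_k$ given $Y_1^k$ when $X_0\sim\nu_0$. We put $\nu_k:=\nu_0$ if $Y_1^k$ has zero likelihood under $g$. For $0\le k\le n-m$, let
$$h_k:=h\big(P^*_{k,m},P^m_{g,\nu_k,\bar Y_k}\big),\qquad F_k:=\min\Big(1,\eps^2\sum_{i=0}^{m-1}V(\bar Y_{k+i})\Big),$$
and let $S:=m^{-1}\sum_kh_k^2$.

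\begin{lemma}\label{mart}
We have
$$\E^*\Big[\sqrt{p_g/p^*}(Y_1^n)\,e^{S}\Big]\le1,\qquad\E^*\exp\Big(\frac1m\sum_{k=0}^{n-m}\big(\tfrac12\E^*[F_k|\F_k]-F_k\big)\Big)\le1 .$$
\end{lemma}

\begin{proof}
Fix $i\in\{0,\dots,m-1\}$ and cut $\{1,\dots,n\}$ after each $k\equiv i$ modulo $m$. This gives complete blocks $\{k+1,\dots,k+m\}$ and at most two shorter ones. Factor $\sqrt{p_g/p^*}$ into the square roots of the conditional likelihood ratios of the blocks. Given the past, the factor of a complete block has mean $1-h_k^2\le e^{-h_k^2}$, and that of a shorter block has mean at most $1$. Successive conditioning gives
$$\E^*\Big[\sqrt{p_g/p^*}\,\exp\sum_{k\equiv i}h_k^2\Big]\le1 .$$
Average over $i$ and use the convexity of the exponential to get the first bound.

The variable $F_k$ is $\F_{k+m}$-measurable and lies in $[0,1]$. Hence
$$\E^*[e^{-F_k}|\F_k]\le1-\tfrac12\E^*[F_k|\F_k]\le e^{-\E^*[F_k|\F_k]/2}.$$
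The same conditioning and averaging give the second bound.
\end{proof}

\subsection{Perturbation of a chain over $m$ steps}

For $0\le F\le1$, the triangle inequality in $L^2$ gives
\begin{equation}\label{change}
\sqrt{\E_QF}\le\sqrt{\E_PF}+\sqrt2\,h(P,Q).
\end{equation}
The next lemma is a truncated form of the known subadditivity of the squared Hellinger distance (see \cite{Jay}).

\begin{lemma}\label{perturb}
Let $P$ and $Q$ be the laws over $m$ steps of two complete chains with the same initial law. Suppose that their transitions from any $(x,\bar y)$ are at squared Hellinger distance at most $w(\bar y)$. Then $h(P,Q)\le4\sqrt{\E_PF}$, where $F:=\min(1,\sum_{i=0}^{m-1}w(\bar Y_i))$.
\end{lemma}

\begin{proof}
Let $P_i$ and $Q_i$ be the laws up to time $i$. Put
$$G_i:=\Big\{\sum_{j<i}w(\bar Y_j)\le1\Big\},\quad a_i:=\int_{G_i}\sqrt{dP_i\,dQ_i},\quad b_i:=\ind_{G_{i-1}\setminus G_i}+w(\bar Y_{i-1})\ind_{G_i}.$$
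Both $G_i$ and $b_i$ are determined at time $i-1$. Also $a_0=1$ and $\sum_{i=1}^mb_i\le2F$. Integrating out step $i$ gives
$$a_{i-1}-a_i\le\int b_i\sqrt{dP_{i-1}\,dQ_{i-1}}\le\sqrt{\E_Pb_i\,\E_Qb_i}.$$
Write $h=h(P,Q)$ and $a=\sqrt{\E_PF}$. Summing over $i$, then using the Cauchy--Schwarz inequality and \eqref{change},
$$h^2\le1-a_m\le2\sqrt{\E_PF\,\E_QF}\le2a(a+\sqrt2\,h).$$
Hence $h\le(2+\sqrt2)a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $t':=t+H(\eps)$. By Lemma \ref{envelope}, $\E^*[\ind_A\chi/p^*]\le e^{86Ln\eps^2}$. Apply Markov's inequality to this bound and to those of Lemma \ref{mart}, and take a union over the cells. Outside an event of probability at most $3e^{-t}$, we get on $A$, for every cell,
$$\tfrac12\log(p_g/p^*)\le t'-S,\qquad\log(\chi/p^*)\le t'+86Ln\eps^2,$$
and also
\begin{equation}\label{Fbound}
\frac1m\sum_k\E^*[F_k|\F_k]\le\frac2m\sum_kF_k+2t\le2Ln\eps^2+2t .
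\end{equation}
Take any $\theta$ and consider its cell. From $p_\theta^2\le p_g\chi$ and \eqref{sums},
\begin{equation}\label{Sbound}
S\le\ell_n^*-\ell_n(\theta)+46Ln\eps^2+\tfrac32t .
\end{equation}
By \eqref{kappa}, Lemma \ref{perturb} applies to the chains $g$ and $q_\theta$ started from $(\nu_k,\bar Y_k)$, with $w=\eps^2V$. Taking marginals does not increase $h$. The triangle inequality and \eqref{change} therefore give
$$\sqrt{D_{k,m}(\theta)}\le h_k+4\big(\sqrt{\E^*[F_k|\F_k]}+\sqrt2\,h_k\big)\le7h_k+4\sqrt{\E^*[F_k|\F_k]}.$$
So $D_{k,m}(\theta)\le98h_k^2+32\,\E^*[F_k|\F_k]$. Sum over $k$, divide by $98m$, and use \eqref{Fbound} and \eqref{Sbound} to obtain \eqref{basic}.
\end{proof}

\section{Consistency without brackets: proof of Proposition \ref{wald}}\label{appB}

We combine Wald's covering argument with subadditivity, as in \cite{Ler,DMOH}. Let $T$ be the shift and $b:=p_{1,+}/p_{1,-}$. We have
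$$\LL_{k+m}(\theta)\le p_{1,+}\LL_k(\theta)\,\LL_m(\theta)\circ T^k,\qquad e^{\ell_n(\theta)}\le p_{1,+}\LL_n(\theta).$$
At $\theta^*$, the reverse inequalities hold with $p_{1,-}$. For $U\subset\Theta$, put $W_m(U):=\log(b\sup_U\LL_m/\LL_m(\theta^*))$. Then
\begin{equation}\label{subadd}
W_{k+m}(U)\le W_k(U)+W_m(U)\circ T^k,\qquad\sup_U\ell_n-\ell_n(\theta^*)\le W_n(U).
\end{equation}
In particular, $W_m(\Theta)^+$ is $\bar\PP_{\theta^*}$-integrable for all $m$.

Let $\Theta_1$ be the set of $\theta$ such that $\bar\E_{\theta^*}W_m(\{\theta\})\ge0$ for all $m$. If $\theta\notin\Theta_1$, continuity and monotone convergence give an open ball $U\ni\theta$ and an $m$ with $\bar\E_{\theta^*}W_m(U)<0$. By Kingman's subadditive ergodic theorem, $\limsup_nW_n(U)/n<0$, $\bar\PP_{\theta^*}$-almost surely.

In the aperiodic Harris case, the law of $T^kY$ converges in total variation to $\bar\PP^Y_{\theta^*}$ from any initial law. Since $W_k(U)<\infty$ almost surely, \eqref{subadd} shows that this $\limsup$ is again almost surely negative. In both cases, $\hat\theta_n\notin U$ for large $n$. Countably many such balls cover $\Theta\setminus\Theta_1$, so almost surely all limit values lie in $\Theta_1$.

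Let $\theta\in\Theta_1$. Let $P'$ be the law of $Y$ under $\theta$ when $\bar Y_0$ has its true stationary law and $X_1\sim\mathfrak m_E$ independently. The true stationary density of $Y_1^m$ given $\bar Y_0$ is at most $p_{1,+}\LL_m(\theta^*)$. So the relative entropy of $\bar\PP^Y_{\theta^*}$ with respect to $P'$ on $\F_m$ is at most $\log(b\,p_{1,+})$, for every $m$. The corresponding densities are uniformly integrable, and thus $\bar\PP^Y_{\theta^*}\ll P'$.

Suppose that $\theta$ is regular. Then $\bar\PP_\theta$ is mixing, hence ergodic. In the chain defining $P'$, the pair $(X_s,\bar Y_s)$ has a density. So the law of $T^kY$ under $P'$ converges in total variation to $\bar\PP^Y_\theta$, and $P'=\bar\PP^Y_\theta$ on shift-invariant sets. Two distinct ergodic laws are separated by such a set. Therefore $\bar\PP^Y_\theta=\bar\PP^Y_{\theta^*}$.\qed

\section{Identifiability for the Gaussian model: proof of Proposition \ref{ident}}\label{appC}

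Let $\phi_\zeta$ be the Gaussian density with mean and standard deviation $\zeta=(\mu,\sigma)$. We first adapt a standard argument for finite mixtures (see e.g.\ \cite{HN}) to arbitrary real weights.

\begin{lemma}\label{mixture}
Fix distinct $\sigma_1^*,\dots,\sigma_M^*>0$ and a compact set of means. There are $c,\eta_0>0$ with the following property. If the $\mu_x^*$ lie in this set and $|\zeta_x-\zeta_x^*|\le\eta_0$ for all $x$, then for all $b,b^*\in\R^M$,
$$\int_{-1}^1\Big|\sum_x\big(b_x\phi_{\zeta_x}-b_x^*\phi_{\zeta_x^*}\big)\Big|\,dy\ge cN,\qquad N:=\sum_x\big(|b_x-b_x^*|+|b_x^*||\zeta_x-\zeta_x^*|\big).$$
\end{lemma}

\begin{proof}
The $3M$ functions $\phi_{\zeta_x^*}$, $\partial_\mu\phi_{\zeta_x^*}$, $\partial_\sigma\phi_{\zeta_x^*}$ are linearly independent on $[-1,1]$. Indeed, for each $x$ they equal $\phi_{\zeta_x^*}$ times polynomials of degrees $0$, $1$ and $2$. A relation $\sum_xP_x\phi_{\zeta_x^*}=0$ with polynomials $P_x$ extends to $\R$ by analyticity. If some $P_x$ were nonzero, the nonzero term with the largest $\sigma_x^*$ would dominate at infinity.

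By compactness, the function $\sum_x\big((b_x-b_x^*)\phi_{\zeta_x^*}+b_x^*(\zeta_x-\zeta_x^*)\cdot\nabla\phi_{\zeta_x^*}\big)$ therefore has norm at least $2cN$ in $L^1[-1,1]$. By Taylor's formula, it differs from the function in the statement by at most $C\eta_0N$ in this norm. Take $\eta_0$ small.
\end{proof}

\emph{Reduction to two observations.} Write $\phi_x(\cdot|z):=p_{2,\theta}(\cdot|x,z)$. Since $2\le r\le s$, both $Y_{s+1-r}$ and $Y_{s+2-r}$ are coordinates of $Y_1^s$. By Lemma \ref{maps}, under $\tilde P^{s+2}_{\theta,\tilde\nu,\bar y}$, the density of $(Y_{s+1},Y_{s+2})$ given $Y_1^s=z$ is
$$f(y,y'|z)=\sum_{x,x'}a_x\,\phi_x(y|z)\,\gamma_{xx'}\,\phi_{x'}(y'|z_2^s,y),\qquad\gamma_{xx'}:=\gamma(x'|x,z_{s+2-r}),$$
for some probability vector $a=a(z)$. Under $P^{s+2}_{\theta^*,\nu^*,\bar y}$ the same formula holds with stars. There, $a^*$ is a mixture of the rows of $\gamma^*(\cdot|\cdot,z_{s+1-r})$. So $a_x^*\ge\gamma_0$ on the box
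$$Q_x:=\{z\in[-R,R]^s:z_{s+1-r}\in I_x\}.$$

Let $h$ be the distance in the proposition, and $\Delta(z):=\|f(\cdot|z)-f^*(\cdot|z)\|_{L^1}$. Consider the law in which $z$ has its starred distribution and $(y,y')$ has density $f(\cdot|z)$. It is within $h$ of the unstarred joint law, hence within $2h$ of the starred one. So $h^2(f(\cdot|z),f^*(\cdot|z))$ has starred mean at most $4h^2$. The starred density of $z$ is bounded below on $[-R,R]^s$, because each of its conditional factors is a mixture of Gaussian densities with bounded means and fixed variances. Since $\Delta(z)^2\le8h^2(f(\cdot|z),f^*(\cdot|z))$, we obtain
\begin{equation}\label{reduce}
h^2\ge c\sum_x\int_{Q_x}\Delta(z)^2dz .
\end{equation}

\emph{Parameters near $\psi^*$.} Suppose that, after a relabeling, $|\psi-\psi^*|<\eta_1$. Choose $\eta_1$ so small that Lemma \ref{mixture} applies to $(\phi_x(\cdot|z))_x$ for all $z\in[-R,R]^s$. For fixed $y\in[-1,1]$, apply it in $y'$ with $b_{x'}=\sum_xa_x\gamma_{xx'}\phi_x(y|z)$. Integrating in $y$ gives
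$$\Delta(z)\ge c\sum_{x'}\int_{-1}^1\Big|\sum_x\big(a_x\gamma_{xx'}\phi_x(y|z)-a_x^*\gamma^*_{xx'}\phi_x^*(y|z)\big)\Big|\,dy .$$
Let $\zeta_x(z)$ be the mean and standard deviation of $\phi_x(\cdot|z)$. A second application of the lemma, now in $y$, gives
$$\Delta(z)\ge c\sum_{x,x'}\big(|a_x\gamma_{xx'}-a_x^*\gamma_{xx'}^*|+a_x^*\gamma_{xx'}^*|\zeta_x(z)-\zeta_x^*(z)|\big).$$
The rows of $\gamma$ and $\gamma^*$ sum to one. Hence $|a_x-a_x^*|\le\sum_{x'}|a_x\gamma_{xx'}-a_x^*\gamma_{xx'}^*|$, and $a_x^*\sum_{x'}|\gamma_{xx'}-\gamma^*_{xx'}|$ is at most twice this sum. For $z\in Q_x$ we get
$$\Delta(z)\ge c\,\gamma_0\Big(\sum_{x'}|\gamma-\gamma^*|(x'|x,z_{s+2-r})+|\zeta_x(z)-\zeta_x^*(z)|\Big).$$
On $Q_x$, the coordinate $z_{s+2-r}$ ranges over all of $[-R,R]$. Also $\int_{Q_x}|\zeta_x-\zeta_x^*|^2dz\ge c|\psi^{(x)}-\psi^{*(x)}|^2$, because $1,z_1,\dots,z_s$ are linearly independent on $Q_x$. So \eqref{reduce} gives $h^2\ge c\,d(\theta,\theta^*)^2$.

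\emph{Other parameters.} Keeping only $Y_{s+1}$, we have on $Q_x$
$$\Delta(z)\ge\Delta_x(\psi,z):=\min_{a,a^*}\Big\|\sum_{x'}\big(a_{x'}\phi_{x'}(\cdot|z)-a_{x'}^*\phi_{x'}^*(\cdot|z)\big)\Big\|_{L^1},$$
where the minimum is over probability vectors with $a_x^*\ge\gamma_0$. The function $\psi\mapsto\sum_x\int_{Q_x}\Delta_x(\psi,z)^2dz$ is continuous on $\Psi$.

Suppose that it vanishes at $\psi$. Distinct Gaussian densities are linearly independent \cite{Tei}. So, for each $x$ and almost every $z\in Q_x$, some $x'$ satisfies $\zeta_{x'}(z)=\zeta_x^*(z)$. One $x'$ does so on a set of positive measure, and then $\psi^{(x')}=\psi^{*(x)}$. As the $\psi^{*(x)}$ are distinct, $\psi$ is a relabeling of $\psi^*$.

The function is therefore bounded below by a positive constant on the compact set of those $\psi$ at distance at least $\eta_1$ from all relabelings of $\psi^*$. There, \eqref{reduce} gives $h^2\ge c$. This suffices because $d$ is bounded.\qed

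\section{Optimality: proof of Proposition \ref{lower}}\label{appD}

Hypothesis \ref{hypT} holds throughout $\Theta_0$, with $\gamma_0=1/4$ and $I_x=[-R,R]$. The upper bound follows by integrating the bound of Theorem \ref{thmG} in $t$ and using Remark \ref{contract}.

For the lower bound, let $N:=\lceil n^{1/3}\rceil$ and $A_j:=[(j-1)/N,j/N)$. Take $f_2=1/2$. For $\omega\in\{0,1\}^N$, take $f_1=f_\omega$, where
$$f_\omega=\frac14+\frac{j-1+\omega_j}{2N}\ \text{ on }A_j,\qquad f_\omega=\frac14\ \text{ on }(-\infty,0),\qquad f_\omega=\frac34\ \text{ on }[1,\infty).$$
These parameters lie in $\Theta_0$. Suppose that $\omega$ and $\omega'$ differ only at $j$. The relative entropy between the two laws of $Y_1^n$ is at most that between the complete chains. By the chain rule, the latter is at most $CN^{-2}\sum_{k\le n}\PP_\omega(Y_{k-r}\in A_j)$. The initial values lie outside $[0,1)$, and the later observations have uniformly bounded densities. So the relative entropy is at most $Cn/N^3$, which is bounded by a constant $\alpha$.

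Assouad's lemma \cite[Theorem 2.12]{Tsy} states that, under such a bound, any estimator of $\omega$ makes on average at least $Ne^{-\alpha}/4$ errors for some $\omega$. Given an estimator $\tilde f$ of $f_1$, estimate $\omega_j$ by the nearer of the two candidates in $L^2(A_j)$. Each error contributes at least $1/(16N^3)$ to $\int_0^1(\tilde f-f_\omega)^2$. Hence
$$\max_\omega\E_\omega\int_0^1(\tilde f-f_\omega)^2\ge cN^{-2}.$$

Finally, relabel any estimator $\tilde\theta_n$ so that its autoregressive part is closest to $\psi^*$, and let $\tilde f$ be its function $f_1$. Let $2b>0$ be the distance between the two labelings of $\psi^*$. If $d(\tilde\theta_n,\theta^*)<b$, this relabeling attains the minimum in the definition of $d$. Otherwise $\int_0^1(\tilde f-f_\omega)^2\le1\le d(\tilde\theta_n,\theta^*)^2/b^2$. In both cases $\int_0^1(\tilde f-f_\omega)^2\le C\,d(\tilde\theta_n,\theta^*)^2$, and the lower bound follows.\qed

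\end{document}
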